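# How many representatives does scalable MADD need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mean Absolute Difference of Distances (MADD) compares two points through their distances to all $n$ training observations. To speed up nearest neighbor classification, Ghosh, Saha and Sarkar (2026) replace these observations by $k$ representatives. We determine, up to logarithmic factors, how small $k$ can be in the worst case. Suppose that the data lie in a unit ball, and that the full MADD classifier is correct with margin $\gamma$ with high probability. Then $O(\gamma^{-2})$ random representatives suffice, whatever the sample size and the dimension. Conversely, for every $n\ge C\gamma^{-2}$, we construct such a two-class problem on which any choice of at most $c\gamma^{-2}/(\log n)^5$ representatives misclassifies nearly half of the test observations. The choice may use weights, labels and the true distribution, but not the test observation. When $\log n\ge C\gamma^{-2}\log(1/\gamma)$, a second construction gives the sharp order $\gamma^{-2}$. When $\gamma=n^{-a}$ with $0<a<1/2$, the lower bound must lose a logarithmic factor, since a balanced sampling scheme needs only $O(\gamma^{-2}/\log n)$ representatives.

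## 1 Introduction

A nearest neighbor (NN) classifier gives a test observation the label of the closest training observation. In high dimensions, Euclidean distances concentrate, and the closest observation may systematically come from the wrong class (Hall et al., 2005). Pal et al. (2016) introduced MADD as a remedy, and Roy et al. (2022) generalized it. Since MADD is itself an average over the training sample, classifying a single observation involves about $n^2$ terms. Ghosh et al. (2026) reduce this to $nk$ by averaging over $k$ representatives, which they draw from a determinantal point process (DPP). We ask how far this reduction can be taken by any method of selection.

Let the training pairs $(X_1,Y_1),\ldots,(X_n,Y_n)$ and the test pair $(Z,Y)$ be independent and identically distributed. Ghosh et al. (2026) assume that all distances are at most a constant times $\sqrt d$, where $d$ is the dimension. We rescale accordingly, so that the observations lie in the unit ball $B$ of $\mathbb R^d$. For $u,v,z\in B$, put
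$$F_z(u,v)=\big|\,\|u-z\|-\|v-z\|\,\big|\le\|u-v\|\le2 .$$

A *selection rule of size $k$* returns a set $S\subseteq\{1,\ldots,n\}$ with $2\le|S|\le k$ and positive weights $(w_l)_{l\in S}$. It may be randomized, and it may depend on anything except the test pair. It defines
$$\rho_{\rm sc}(Z,X_i)=\frac{\sum_{l\in S\setminus\{i\}}w_lF_{X_l}(Z,X_i)}{\sum_{l\in S\setminus\{i\}}w_l}.\tag{1}$$
Equal weights give the scalable MADD of Ghosh et al. (2026). Equal weights on the whole sample give the usual MADD, denoted by $\rho$. We call the NN classifiers based on $\rho$ and $\rho_{\rm sc}$ NN-MADD and NN-MADD$_{\rm sc}$. Repeated values count as separate observations. Ties between neighbors are broken by the lexicographic order of the observations and then by index, without using labels.

The *margin* $\gamma_n(Z)$ is the gap between the $\rho$-distances from $Z$ to the nearest and the second nearest class. The *approximation error* is $\beta_n(Z)=\max_i|\rho_{\rm sc}(Z,X_i)-\rho(Z,X_i)|$. Ghosh et al. (2026, Proposition 1 and its proof) show that
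$$\gamma_n(Z)>2\beta_n(Z)\ \Longrightarrow\ \text{the two classifiers agree at }Z.\tag{2}$$
Their Lemma 1 bounds $\beta_n(Z)$ by $O_P(\sqrt{\log n/k})$ plus a bias term, which they treat heuristically. If that term is negligible, order $\gamma^{-2}\log n$ representatives suffice at margin $\gamma$. They give no lower bound.

Let $\mathcal P(n,\gamma,\varepsilon)$ be the class of distributions, in all dimensions, for which NN-MADD is correct and $\gamma_n(Z)\ge\gamma$ with probability at least $1-\varepsilon$. For a fixed $\varepsilon<1/6$, let $K(n,\gamma)$ be the smallest size of a selection rule whose misclassification probability is at most $2\varepsilon$ throughout this class. Table 1 summarizes our results.

**Table 1.** Bounds on $K(n,\gamma)$ for $\gamma\le1/2$ and large $n$, up to constants depending on $\varepsilon$ and $a$.

| Regime | Lower bound | Upper bound |
|---|---|---|
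| Any $\gamma$ | $\min(n,\gamma^{-2})/(\log n)^5$ | $\min(n,\gamma^{-2})$ |
| $\gamma=n^{-a}$, $0<a<1/2$ | $\gamma^{-2}/(\log n)^5$ | $\gamma^{-2}/\log n$ |
| $\log n\ge C\gamma^{-2}\log(1/\gamma)$ | $\gamma^{-2}$ | $\gamma^{-2}$ |

The upper bounds use equal weights and ignore the labels. Below the lower bounds, the misclassification probability is at least $1/2-\varepsilon$ in a two-class problem.

Several earlier results are related. Balcan et al. (2008) use order $\gamma^{-2}$ random landmarks for a linear classifier built on similarities. DPPs can beat the Monte Carlo rate $k^{-1/2}$ for Hölder functions, but the gain in the exponent is of order $1/d$ (Tran et al., 2026). Lower bounds for approximating averages of $|\langle x,z\rangle|$ go back to Bourgain et al. (1989). Closest to our main construction, Li et al. (2021) use the Fourier spectrum of $|\langle x,z\rangle|$ on the hypercube to store nearly $\gamma^{-2}$ bits in such averages at precision $\gamma$. We borrow that idea.

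An approximation lower bound does not show that the classifier fails, however. A well-chosen set can approximate MADD badly and still classify well. Moreover, the test observations must follow the training distribution, so the training labels may already reveal the stored bits. Our construction overcomes both difficulties.

Section 2 gives the upper bounds and Section 3 the lower bounds. Section 4 combines them, and Section 5 concludes. Three auxiliary lemmas are proved in the Appendix.

## 2 Selection of Representative Observations

In Propositions 1 and 2, the training sample is any fixed collection of points of $B$, and probabilities refer to the selection alone. For a distribution $Q$, write $\rho_Q(u,v)=\int F_z(u,v)\,dQ(z)$. Omitting one term from an average of $s$ numbers in $[0,2]$ changes it by at most $2/s$. This controls the omission of the index $i$ in (1).

By Schoenberg (1938), there is a map $\varphi$ from $\mathbb R^d$ to a Hilbert space with $\varphi(0)=0$ and $\|\varphi(u)-\varphi(v)\|^2=\|u-v\|$. Hence, for $u,v,z\in B$,
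$$\|u-z\|-\|v-z\|=\zeta_0+\langle\zeta,\varphi(z)\rangle,\qquad|\zeta_0|\le1,\quad\|\zeta\|^2\le8,\quad\|\varphi(z)\|\le1,\tag{3}$$
where $\zeta_0=\|u\|-\|v\|$ and $\zeta=2\varphi(v)-2\varphi(u)$. None of these bounds involves the dimension.

### 2.1 Simple Random Sampling

**Lemma 1.** *Let $Q_k$ be the empirical distribution of $k$ independent draws from a distribution $Q$ on $B$. For $t>0$, with probability at least $1-e^{-t^2/2}$,*
$$\sup_{u,v\in B}|\rho_{Q_k}(u,v)-\rho_Q(u,v)|\le(16+t)/\sqrt k .$$
*The same holds for sampling without replacement from a finite collection of points.*

**Proposition 1.** *Let $S$ be a simple random sample without replacement of size $k$, where $2\le k\le n$, with equal weights. For $t>0$, with probability at least $1-e^{-t^2/2}$,*
$$\sup_{Z\in B}\beta_n(Z)\le(20+t)/\sqrt k .$$

*Proof.* Apply Lemma 1 to the training sample. The omitted terms contribute at most $2/k+2/n\le4/\sqrt k$. ∎

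Thus, for simple random sampling, neither a bias term nor the factor $\sqrt{\log n}$ is needed.

### 2.2 Balanced Sampling

The rate $k^{-1/2}$ can be beaten in every dimension, provided that $n$ is not too large. Let $M=\lceil(\log k)/42\rceil$, and define
$$\Psi(z)=e^{-M/2}\bigoplus_{p\ge0}(M^p/p!)^{1/2}\varphi(z)^{\otimes p}.$$
Then $\langle\Psi(z),\Psi(z')\rangle=\exp\{\tfrac M2(\|z\|+\|z'\|-\|z-z'\|-2)\}$. These inner products are easy to compute, and $\|\Psi(z)\|\le1$ on $B$.

**Lemma 2.** *For all $u,v\in B$, we can write $F_z(u,v)=\langle\Phi,\Psi(z)\rangle+R(z)$ for $z\in B$, where $\|\Phi\|^2\le4e^{21}\sqrt k$ and $|R(z)|\le1/M$.*

Approximations of this type appear in Shalev-Shwartz et al. (2011). We combine it with the halving method for kernel averages (Phillips and Tai, 2020; Dwivedi and Mackey, 2024). The remainder $R$ is handled by appending standard basis vectors $e_i$, as in Harshaw et al. (2024).

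We use the Gram–Schmidt walk of Bansal et al. (2019). Given vectors $b_i$ of norm at most one, it produces in polynomial time random signs $\epsilon_i$ such that
$$\mathbb E\exp\Big\langle\theta,\sum_i\epsilon_ib_i\Big\rangle\le\exp(20\|\theta\|^2)\quad\text{for every }\theta.\tag{4}$$

> **Algorithm 1: Balanced selection.**
>
> Start with the whole training sample. While more than $k$ observations remain:
> 1. If their number is odd, discard one. Arrange the remaining $s$ observations in pairs $(z_i,z_i')$.
> 2. Run the Gram–Schmidt walk on $b_i=\big(\Psi(z_i)-\Psi(z_i'),\,e_i\big)/\sqrt5$, $i=1,\ldots,s/2$.
> 3. Keep $z_i$ if $\epsilon_i=1$, and keep $z_i'$ otherwise.
>
> Return the remaining observations with equal weights.

**Proposition 2.** *There is an absolute constant $C$ such that, for $k\ge4$, $\varepsilon\in(0,1)$ and each fixed $Z\in B$, Algorithm 1 satisfies*
$$\beta_n(Z)\le\frac C{\log k}\sqrt{\frac{\log(2n/\varepsilon)}k}$$
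*with probability at least $1-\varepsilon$.*

*Proof.* We may assume that $n>k$. Fix $u,v\in B$. Step 3 changes the average of $F_z(u,v)$ over the remaining observations by
$$\frac1s\sum_i\epsilon_i\{F_{z_i}(u,v)-F_{z_i'}(u,v)\}=\frac{\sqrt5}s\Big\langle\big(\Phi,(R(z_i)-R(z_i'))_i\big),\sum_i\epsilon_ib_i\Big\rangle .$$
By (4) and Lemma 2, given the earlier rounds, this change is centered and sub-Gaussian with variance parameter $O(\sqrt k/s^2+1/(sM^2))$.

All values of $s$ are at least $k$, and each is at least twice the next. The sum of the changes is therefore sub-Gaussian with variance parameter $O(1/(k\log^2k))$. At least $k/2$ observations survive, so the discarded observations and the omitted terms contribute $O(1/k)$. A union bound over the $n$ pairs $(Z,X_i)$ completes the proof. ∎

In particular, $\beta_n(Z)=o_P(k^{-1/2})$ whenever $\log n=o(\log^2k)$.

## 3 Limits of Representative Selection

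In this section, the labels are $\pm1$, and $P$ denotes the distribution of an observation. The positive constants $c$ and $C$ depend only on $\varepsilon$. By Lemma 1, if $n\ge C\gamma^{-2}$ with $C$ large, then
$$\mathbb P\Big(\max_i|\rho(Z,X_i)-\rho_P(Z,X_i)|\le\gamma\Big)\ge1-\varepsilon/2.\tag{5}$$
On this event, a gap of $3\gamma$ under $\rho_P$ gives a margin of $\gamma$ under $\rho$.

We also use the Gilbert–Varshamov bound: $\{\pm1\}^L$ contains at least $e^{L/8}$ vectors that pairwise differ in at least $L/4$ coordinates. This follows by greedy selection, since a Hamming ball of radius $L/4$ contains at most a fraction $e^{-L/8}$ of the cube.

### 3.1 Moderate-Sized Training Samples

**Proposition 3.** *For every $\varepsilon\in(0,1/2)$, there are $c,C>0$ with the following property. Let $0<\gamma\le1/2$, $n\ge C\gamma^{-2}$ and*
$$2\le k\le\frac c{\gamma^2(\log n)^5}.$$
*Then there is a two-class distribution in $\mathcal P(n,\gamma,\varepsilon)$, in dimension at most $C(\log n)^2$, on which NN-MADD$_{\rm sc}$ has misclassification probability at least $1/2-\varepsilon$ for every selection rule of size $k$.*

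The population consists mostly of small regular simplices. A typical test observation is an unobserved vertex of a simplex whose observed vertices carry both labels. The positions of the vertices say nothing about which labels agree. That information is stored in the *probabilities* of some auxiliary points. MADD reads it by averaging over the sample, but a small representative set cannot carry it.

The storage uses the following lemma.

**Lemma 3.** *Let $m\ge3$ be odd, and let $T$ be the matrix with entries $T_{xz}=2^{-m}|1+\langle x,z\rangle|$ for $x,z\in\{\pm1\}^m$. Then $T$ is invertible, and $\|T^{-1}\|_{\rm op}\le\sqrt{m2^m}$.*

We first fix the parameters. Put $\eta=\varepsilon/8$ and $L=\lceil100\log n\rceil$. Choose a power of two $q\ge4$, depending only on $\varepsilon$, such that $q^{-1/2}\le\eta$ and $e^{-\sqrt q/4}\le\eta$. Let $m$ be the largest odd integer for which
$$\Gamma:=\frac{\eta^2}{200\,q^{3/2}(m+1)\sqrt{mL2^m}}\ge15\gamma .$$
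Since $\gamma^{-2}\ge2(\log n)^5/c$, such an $m$ exists when $c$ is small. The definition gives $m2^m\le\gamma^{-2}\le n/C$, and so $m\le L$. Maximality gives
$$2^m\ge\frac{c_1}{\gamma^2(\log n)^4}\ge\frac{c_1}c\,k\log n,\tag{6}$$
where $c_1>0$ depends only on $\varepsilon$. In particular, $m$ is large when $c$ is small. Finally, set
$$\alpha=\frac\eta{40}\sqrt{\frac mL},\qquad\delta=\frac\alpha{5\sqrt q},\qquad N=2^m\Big\lfloor\frac n{2^m\sqrt q}\Big\rfloor .$$
For large $C$, we have $\sqrt q\le n/N\le2\sqrt q$.

**Example 1.** Let $A$ be the binary vector space with $q$ elements. For $j\in A$, let $\chi_j(a)=(-1)^{j\cdot a}$, also viewed as a vector in $\mathbb R^A$. For $x,z\in\{\pm1\}^m$, put $\bar x=(1,x)/\sqrt{m+1}$ and $t(x,z)=\langle\bar x,\bar z\rangle$.

There are $N$ *clusters* $g=(x,y)$, with $x\in\{\pm1\}^m$ and $1\le y\le N/2^m$. Give them tags $\tau_g\in\{\pm L^{-1/2}\}^L$ that pairwise differ in at least $L/4$ coordinates. The distribution is supported on three kinds of *sites* in $\mathbb R^{q(m+1)}\oplus\mathbb R^{(m+1)^2}\oplus\mathbb R^L\oplus\mathbb R$:
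$$\begin{aligned}
\text{vertices:}\quad&u_{g,a}=(\alpha\,e_a\otimes\bar x,\ \bar x\otimes\bar x,\ \tau_g,\ 0),&&g=(x,y),\ a\in A;\\
\text{anchors:}\quad&v_{j,z}=(-q^{-1/2}\chi_j\otimes\bar z,\ -\tfrac12\delta^2\,\bar z\otimes\bar z,\ 0,\ h),&&j\in A,\ z\in\{\pm1\}^m;\\
\text{rulers:}\quad&r_l=(0,\ 0,\ e_l,\ 0),&&1\le l\le L.
\end{aligned}$$
Here $h>0$ is chosen so that $\|v_{j,z}\|^2=23-\alpha^2$.

The labels and probabilities depend on a *key*. It consists of an element $\kappa_x\in A$ for each $x$ and a sign $\xi_g$ for each cluster. The vertex $u_{g,a}$ has label $\xi_g\chi_{\kappa_x}(a)$, and all other sites have label $+1$. Define
$$f_j(x)=\mathbf 1\{\kappa_x=j\}-\frac1q,\qquad\theta_j=\frac{T^{-1}f_j}{2m2^{m/2}}.$$
Call the key *admissible* if $|\theta_j(z)|\le1/2$ for all $j$ and $z$.

For an admissible key, give probability $(1-2\eta)/(Nq)$ to each vertex, $\eta/L$ to each ruler, and $\eta\{1+\theta_j(z)\}/(q2^m)$ to the anchor $v_{j,z}$. These probabilities sum to one because $\sum_j\theta_j=0$. All sites have norm less than $5$, and an observation is a random site divided by $5$.

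*Proof of Proposition 3.* The dimension is $O(\log^2n)$. We show that every admissible key gives a member of $\mathcal P(n,\gamma,\varepsilon)$, and that some admissible key defeats all selection rules. In Steps 1 and 2, distances are computed before the division by $5$.

*Step 1: MADD within a cluster.* Since $\|u_{g,a}\|^2=2+\alpha^2$, writing $t=t(x,z)$, we have
$$\|u_{g,a}-v_{j,z}\|^2=25+10\delta\chi_j(a)t+\delta^2t^2=\{5+\delta\chi_j(a)t\}^2 .$$
Let $a\ne b$. The contribution of the anchors to $\rho_P(u_{g,a},u_{g,b})$ is therefore
$$\frac{2\eta\delta}{q(m+1)}\sum_{j:\,\chi_j(a)\ne\chi_j(b)}\Big\{(T\mathbf 1)(x)+\frac{f_j(x)}{2m2^{m/2}}\Big\}.$$
The sum has exactly $q/2$ terms. It includes $j=\kappa_x$ if and only if the two vertices have different labels.

The rulers contribute zero. The contribution of the vertices is the same for all $a\ne b$, since permutations of $A$ act isometrically on the vertices and preserve their probabilities. Hence, for some number $D_g$,
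$$\rho_P(u_{g,a},u_{g,b})=D_g+\Gamma\,\mathbf 1\{\text{the two labels differ}\}.\tag{7}$$
Here $D_g\ge0$, since some two vertices of the cluster share a label.

*Step 2: all other sites are farther away.* The average of $t(x,z)^2$ over $z$ is $1/(m+1)$. So the anchors contribute at most $3\eta\delta/\sqrt m\le\alpha/\sqrt m$ to (7).

A vertex $u'$ of another cluster $(x',y')$ is at distance at least $1$ from both $u_{g,a}$ and $u_{g,b}$, because of the tags. The two squared distances differ by at most $2\alpha^2|t(x,x')|$. Thus $F_{u'}(u_{g,a},u_{g,b})\le\alpha^2|t(x,x')|$, and these vertices contribute at most $\alpha/\sqrt m$. The cluster $g$ itself contributes at most $\sqrt2\alpha/N\le\alpha/\sqrt m$. Altogether,
$$\rho_P(u_{g,a},u_{g,b})\le\frac{3\alpha}{\sqrt m}\le\frac\eta{10\sqrt L}.\tag{8}$$

Now let $v$ be a site outside the cluster $g$. We have $\|u_{g,a}-r_l\|^2=3+\alpha^2-2\tau_{gl}\in[2.8,4.2]$. If $v$ is a vertex, then $F_{r_l}(u_{g,a},v)\ge0.8/\sqrt L$ for each of the at least $L/4$ coordinates in which the tags differ. If $v$ is a ruler, then $\|v-r_l\|\le\sqrt2$, and if it is an anchor, then $\|v-r_l\|\ge4$. In these two cases, $F_{r_l}(u_{g,a},v)\ge1/4$ for all $l$. So the rulers alone give
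$$\rho_P(u_{g,a},v)\ge\frac\eta{5\sqrt L}\ge\frac\eta{10\sqrt L}+\Gamma.\tag{9}$$

*Step 3: NN-MADD succeeds.* Suppose that $Z$ is a vertex. At least half of the vertices in its cluster share its label, and their total probability is at least $1/(4N)$. The training sample misses all of them with probability at most $e^{-\sqrt q/4}\le\eta$.

By (7)–(9), each of these vertices is closer to $Z$ under $\rho_P$ than every site with the opposite label. After rescaling, the gap is at least $\Gamma/5\ge3\gamma$. By (5), NN-MADD is correct with margin at least $\gamma$, except with probability $2\eta+\eta+\varepsilon/2<\varepsilon$.

*Step 4: there are few nearest neighbor maps.* Let $O$ be the set of vertices that occur in the training sample. Its distribution does not depend on the key. Let $E$ be the event that every anchor and every ruler occurs. Since $n\ge Cm2^m$, for large $C$ we have
$$\mathbb P(E^c)\le q2^m\exp\{-n\eta/(2q2^m)\}+Le^{-n\eta/L}\le\varepsilon/4 .$$
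Also, there are at most $n^2$ sites when $C$ is large.

A choice of $(S,w)$ determines a map $\nu$ that sends each vertex, used as a test point, to the site of its nearest training observation. We claim that, on $E$, this map belongs to a family $\mathcal N(O)$ that does not depend on the key and satisfies
$$\log(1+|\mathcal N(O)|)\le C_0k\log n\tag{10}$$
for an absolute constant $C_0$.

To see this, record the number $s=|S|$ and the sites of the representatives. For each representative, also record whether its site holds an observation outside $S$. There are at most $k(2n^2)^k$ such records. On $E$, the record and $O$ determine the list of candidate neighbors up to repetitions, along with the term, if any, that each candidate omits in (1). The list has at most $2n^2$ entries.

Every score (1) is a ratio of linear forms in $w$ with a positive denominator. So all comparisons, at all test vertices, are determined by the signs of $4n^6$ or fewer polynomials of degree at most two in $s$ variables. Any $p\ge s$ such polynomials have at most $(16ep/s)^s$ sign patterns, zeros included (Warren, 1968; Alon, 1995). Since the sites do not depend on the key, (10) follows.

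*Step 5: none of these maps predicts the labels.* Draw all the $\kappa_x$ and $\xi_g$ uniformly and independently of each other and of $O$. Write $Y(u)$ for the label of a site. For fixed $O$ and $\nu\in\mathcal N(O)$, put
$$W_\nu=\frac1{Nq}\sum_{\text{vertices }u\notin O}Y(u)\,Y(\nu(u)).$$
Note that $\nu(u)\ne u$ in every term. Split $W_\nu=W'+W''$, where $W'$ contains the terms for which $\nu(u)$ lies in the cluster of $u$.

In $W'$, the product of labels equals $\chi_{\kappa_x}(a)\chi_{\kappa_x}(b)$ with $a\ne b$, which has mean zero. Grouping by $x$ writes $W'$ as a sum of $2^m$ independent centered variables, each bounded by $2^{-m}$. Hence $\mathbb Ee^{\lambda W'}\le\exp(\lambda^22^{-m}/2)$.

Given all the $\kappa_x$, the variable $W'$ is fixed, and
$$W''=\sum_g\xi_g\Big(H_g+\sum_{g'\ne g}H_{gg'}\xi_{g'}\Big),\qquad|H_g|+\sum_{g'\ne g}|H_{gg'}|\le\frac1N,$$
with fixed coefficients $H_g$ and $H_{gg'}$. If $I$ is a uniformly random set of clusters, then
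$$W''=\mathbb E_I\sum_{g\in I}\xi_g\Big(2H_g+4\sum_{g'\notin I}H_{gg'}\xi_{g'}\Big).$$
Given $I$ and the signs outside it, the sum involves at most $N$ independent signs, with coefficients at most $4/N$ in absolute value. By Jensen's inequality, $\mathbb E(e^{\lambda W''}\mid\kappa)\le\exp(8\lambda^2/N)$. As $N\ge2^m$, we obtain
$$\mathbb Ee^{\lambda W_\nu}\le\exp(9\lambda^22^{-m}).$$

Let $W^*=\max\{0,\max_{\nu\in\mathcal N(O)}W_\nu\}$. The sub-Gaussian maximal inequality, together with (6) and (10), gives
$$\mathbb EW^*\le6\sqrt{C_0k\log n/2^m}\le6\sqrt{C_0c/c_1}\le\varepsilon/8$$
for small $c$. By Markov's inequality, at least three quarters of the keys satisfy $\mathbb E_OW^*\le\varepsilon/2$.

*Step 6: choice of the key.* By Lemma 3, every row of $T^{-1}$ has squared norm at most $m2^m$. So $\theta_j(z)$ is a sum of independent centered variables whose squared ranges add up to at most $1/(4m)$. By Hoeffding's inequality, a random key is inadmissible with probability at most $2q2^me^{-2m}$. This is at most $1/4$ for large $m$.

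We can therefore fix an admissible key with $\mathbb E_OW^*\le\varepsilon/2$. On $E$, for every choice of $(S,w)$, the conditional misclassification probability is at least
$$\frac{1-2\eta}2\Big(1-\frac{|O|}{Nq}-W^*\Big)\ge\frac12-\eta-\frac1{\sqrt q}-\frac{W^*}2 .$$
Taking expectations and subtracting $\mathbb P(E^c)$ leaves at least $1/2-3\varepsilon/4$. ∎

**Remark 1.** The repeated observations in Example 1 can be avoided at the price of a larger dimension. Append to each observation a vector $\omega e_I$, where $\omega>0$ is very small and $I$ is uniform on $\{1,\ldots,n^3\}$. With probability at least $1-1/n$, all $n+1$ indices differ. Each distance $D$ between two observations then becomes $(D^2+2\omega^2)^{1/2}$. This is still a function of the sites, so Steps 4–6 are unchanged, and the margin changes by $O(\omega)$.

### 3.2 Large-Sized Training Samples

Proposition 1 of Ghosh et al. (2026) is stated for a margin that stays positive as $n\to\infty$. In that regime, the logarithmic loss can be removed, and the lower bound extends well beyond NN classifiers.

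**Proposition 4.** *For every $\varepsilon\in(0,1/2)$, there are $c,C>0$ with the following property. Let $0<\gamma\le1/2$ and $2\le k\le c\gamma^{-2}$. Then there is a two-class distribution in dimension $d\le\gamma^{-2}$ such that:*

*(a) it belongs to $\mathcal P(n,\gamma,\varepsilon)$ whenever $\log n\ge C\gamma^{-2}\log(1/\gamma)$;*

*(b) for any $k$ points of $\mathbb R^d$, every classifier that uses $Z$ only through its distances to these points has misclassification probability at least $1/2-\varepsilon$.*

After conditioning on the training sample and the selection, part (b) applies to NN-MADD$_{\rm sc}$. Its proof is a soft covering argument in the sense of Wyner (1975), made uniform over subspaces.

**Example 2.** Put $\eta=\varepsilon/4$, $d=\lfloor(\eta/(96\gamma))^2\rfloor$, $N=\lceil e^{d/8}\rceil$ and $\sigma^2=1/(256d)$. Take $\mu_1,\ldots,\mu_N\in\{\pm d^{-1/2}\}^d$ that pairwise differ in at least $d/4$ coordinates, and signs $\xi_1,\ldots,\xi_N$.

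With probability $1-\eta$, choose a cluster $g$ uniformly and return $\mu_g+G$ with label $\xi_g$. Here $G\sim N_d(0,\sigma^2I)$ is replaced by $0$ if $\|G\|>1/8$, which has probability at most $e^{-d/2}$. With probability $\eta$, return a uniformly chosen point among $\pm e_1,\ldots,\pm e_d$, with label $+1$. An observation is the resulting point divided by $2$.

*Proof of Proposition 4.* Taking $c$ small makes $d$ large and $(k+1)/d$ small.

(a) Before rescaling, all points have norm at most $2$. Averaging over the reference points $\pm e_l$ gives
$$\rho_P(u,v)\ge\frac\eta{2d}\sum_{l,\pm}\frac{\big|\|u\|^2-\|v\|^2\pm2(u_l-v_l)\big|}6\ge\frac{\eta\|u-v\|_1}{3d}.$$
The centers have $\ell_1$ norm $\sqrt d$ and are at least $\sqrt d/2$ apart in $\ell_1$, while the noise has $\ell_1$ norm at most $\sqrt d/8$. So, if $u$ lies in a cluster and $v$ is a support point outside it, then $\|u-v\|_1\ge\sqrt d/4$. After rescaling, $\rho_P(u,v)\ge\eta/(24\sqrt d)\ge4\gamma$.

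Partition $B$ into at most $(5/\gamma)^d$ cells of diameter at most $\gamma$. The cell of $Z$ contains no training observation with probability at most $(5/\gamma)^d/n\le\eta$. If $Z$ lies in a cluster, a training observation in its cell is within $\rho_P$-distance $\gamma$, and hence belongs to the same cluster. The gap is then at least $3\gamma$, and (a) follows from (5).

(b) We first work with $\mu_g+G$, without truncation or rescaling. For an orthogonal matrix $U$, let $\Lambda_U(x)\in\mathbb R^{k+1}$ consist of the first $k$ coordinates of $Ux$ and the norm of its remaining coordinates. The distances from $x$ to any $k$ given points are functions of $\Lambda_U(x)$ for a suitable $U$.

Let $p_g$ be the density of $V\sim N_{k+1}(\Lambda_U(\mu_g),\sigma^2I)$. Replacing $V_{k+1}$ by $(V_{k+1}^2+\sigma^2\chi^2_{d-k-1})^{1/2}$, with an independent chi-square variable, produces the distribution of $\Lambda_U(\mu_g+G)$. This operation does not depend on $g$. Therefore, any classifier based on $\Lambda_U$ has error at least $(1-\Delta_U)/2$, where
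$$\Delta_U=\int\Big|\frac1N\sum_g\xi_gp_g\Big| .$$

Choose the signs independently and uniformly. Let $b=2^{13}$, and let $p_0$ be the density of $N_{k+1}(0,b\sigma^2I)$. Since $\|\Lambda_U(\mu_g)\|=1$,
$$\int\frac{p_g^2}{p_0}=\Big(\frac{b^2}{2b-1}\Big)^{(k+1)/2}\exp\Big\{\frac1{(2b-1)\sigma^2}\Big\}\le b^{(k+1)/2}e^{d/32}\le e^{d/16}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\Delta_U\le\frac1N\int\Big(\sum_gp_g^2\Big)^{1/2}\le\frac1N\Big(\sum_g\int\frac{p_g^2}{p_0}\Big)^{1/2}\le e^{-d/32}\le\eta .$$
Changing one sign changes $\Delta_U$ by at most $2/N$. The bounded differences inequality gives $\mathbb P(\Delta_U>2\eta)\le e^{-N\eta^2/2}$.

Next, $\|\Lambda_U(\mu_g)-\Lambda_{U'}(\mu_g)\|\le\|U-U'\|_{\rm op}$. By Pinsker's inequality, $|\Delta_U-\Delta_{U'}|\le\|U-U'\|_{\rm op}/\sigma$. The orthogonal group has an $\eta\sigma$-net with at most $(3/(\eta\sigma))^{d^2}$ elements. Since $N\ge e^{d/8}$, a union bound shows that, for large $d$, some choice of signs has $\sup_U\Delta_U\le3\eta$.

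Fix these signs. After allowing for the truncation and the points $\pm e_l$, the error is at least $(1-\eta)\{(1-3\eta)/2-e^{-d/2}\}\ge1/2-\varepsilon$. ∎

## 4 Choice of the Number of Representative Observations

We now derive Table 1. By (2), a rule for which $\beta_n(Z)<\gamma/2$ with probability at least $1-\varepsilon$ has error at most $2\varepsilon$ on $\mathcal P(n,\gamma,\varepsilon)$. Proposition 1 therefore gives $K(n,\gamma)=O(\gamma^{-2})$, and using the whole sample gives $K(n,\gamma)\le n$.

If $\gamma=n^{-a}$ and $k=\lceil C\gamma^{-2}/\log n\rceil$, then $\log k\ge a\log n$ for large $n$. For large $C$, the bound in Proposition 2 is below $\gamma/2$. This gives the upper bound in the second row.

Since $1/2-\varepsilon>2\varepsilon$, the lower bounds follow from Propositions 3 and 4. When $n<C\gamma^{-2}$, we apply Proposition 3 with the larger margin $\sqrt{C/n}$. In particular, at margins of order $n^{-1/2}$, no rule can always shrink the reference set by more than a factor of order $(\log n)^5$.

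**Remark 2.** The same examples limit how far the bound on $\beta_n$ can be improved. Take $\varepsilon=1/12$. With probability at least $1/3$, NN-MADD is correct with margin $\gamma$ while NN-MADD$_{\rm sc}$ is wrong, and then (2) forces $\beta_n(Z)\ge\gamma/2$. So there is an absolute constant $c>0$ such that, for $2\le k\le cn/(\log n)^5$, some distribution has
$$\mathbb P\Big(\beta_n(Z)\ge\frac c{\sqrt k\,(\log n)^{5/2}}\Big)\ge\frac13$$
for every selection rule of size $k$. If $\log n\ge Ck\log k$, Proposition 4 removes the logarithmic factor. In that range, simple random sampling attains the optimal worst-case order.

## 5 Concluding Remarks

For bounded data, the worst-case number of representatives needed by scalable MADD is $\min(n,\gamma^{-2})$, up to logarithmic factors. Simple random sampling attains this order. In the worst case, DPPs, weighting and supervised selection can save at most a power of $\log n$, and only a constant factor when the margin is fixed and $n\to\infty$.

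These bounds do not exclude large gains on particular populations or in a fixed low dimension. We have not optimized the constants, and Algorithm 1 serves to establish a rate rather than as a practical proposal. When $\gamma=n^{-a}$, the best possible saving over $\gamma^{-2}$ lies between the orders $\log n$ and $(\log n)^5$. We have not determined its exact order.

## Appendix: Additional Mathematical Details

*Proof of Lemma 1.* Let $\Delta$ denote the supremum. Let $z_1,\ldots,z_k$ be the draws, and let $\epsilon_i$ be independent random signs. Symmetrization, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) and (3) give
$$\mathbb E\Delta\le\frac4k\,\mathbb E\sup_{|\zeta_0|\le1,\ \|\zeta\|^2\le8}\Big|\sum_i\epsilon_i\{\zeta_0+\langle\zeta,\varphi(z_i)\rangle\}\Big|\le\frac{4(1+\sqrt8)}{\sqrt k}\le\frac{16}{\sqrt k}.$$
Changing one draw changes $\Delta$ by at most $2/k$. Hence $\mathbb Ee^{\lambda\Delta}\le\exp\{16\lambda/\sqrt k+\lambda^2/(2k)\}$ for $\lambda>0$, and the tail bound follows.

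The expectation of a convex function of a sum of sampled vectors is no larger without replacement than with replacement (Hoeffding, 1963; van der Vaart and Wellner, 1996, Proposition A.1.9). Since $e^{\lambda\Delta}$ is a convex function of $\sum_iF_{z_i}$, the second claim follows. ∎

*Proof of Lemma 2.* For $|t|\le2$,
$$|t|=1-\frac8{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos(j\pi t/2)}{j^2}.$$
Substitute $t=\zeta_0+\langle\zeta,\varphi(z)\rangle$, and let $R(z)$ collect the terms with $j>M$. Then $|R(z)|\le1/M$.

For $0\le\omega\le\pi M/2$, Taylor expansion gives $\cos(\omega t)=\langle\Phi_\omega,\Psi(z)\rangle$, where
$$\Phi_\omega=e^{M/2}\bigoplus_{p\ge0}\cos(\omega\zeta_0+p\pi/2)\,\frac{\omega^p\zeta^{\otimes p}}{\sqrt{M^pp!}}.$$
We have $\|\Phi_\omega\|^2\le\exp(M+8\omega^2/M)\le e^{21M}\le e^{21}\sqrt k$. The absolute values of the Fourier coefficients, including the constant term, sum to $2$. The bound on $\Phi$ follows from the triangle inequality. ∎

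*Proof of Lemma 3.* The matrix $T$ is symmetric, and its eigenvalues are the Fourier–Walsh coefficients of $f(z)=|1+z_1+\cdots+z_m|$. The function $|z_0+\cdots+z_m|$ is symmetric and even. So its expansion has a common coefficient $\lambda_{2i}$ at each even level $2i\le m+1$, and no odd levels. Setting $z_0=1$ shows that $f$ has coefficient $\lambda_{2i}$ at levels $2i-1$ and $2i$.

Write $m=2r+1$. As $m$ is odd, the even part of $f$ is $|\sum_iz_i|\ge1$, and so $\lambda_0\ge1$. The odd part of $f$ is the majority function. Put $c_i=4^{-i}\binom{2i}i$. The known coefficients of the majority function (O'Donnell, 2014, Theorem 5.19) give
$$|\lambda_{2i+2}|=c_r\binom ri\Big/\binom{2r}{2i},\qquad0\le i\le r .$$
Expanding the factorials shows that $c_r\binom ri^2=c_ic_{r-i}\binom{2r}{2i}$. Moreover, $\binom{2r}{2i}\le4^rc_r$, the $c_i$ are decreasing, and $c_r^2\ge1/(4r)$. Therefore,
$$\lambda_{2i+2}^2=\frac{c_rc_ic_{r-i}}{\binom{2r}{2i}}\ge\frac{c_r^2}{4^r}\ge\frac1{m2^m}.\qquad∎$$
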